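\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\dcut}{\delta_{\square}}
\newcommand{\dloc}{\delta_{\mathrm{loc}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inj}{inj}

\begin{document}

\title{Generalized Graphon Limits of Arbitrary Graph Sequences: Compactness, Subgraph Counts and Graph Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
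\maketitle

\begin{abstract}
A sparse graph sequence that converges to a generalized graphon in stretched cut distance has convergent normalized graph frequencies. However, many sparse sequences have no convergent subsequence in this distance, and convergence is not equivalent to convergence of subgraph counts. We show that both defects disappear if the stretch may vary from vertex to vertex and spectrally negligible edges may be discarded. In the resulting locally stretched cut distance, every sequence of graphs has a subsequence that converges to a generalized graphon. A sequence converges if and only if its edge-normalized counts of regularizable graphs converge, and the limit is unique up to rescaling the sides of its bipartite components. The adjacency eigenvalues divided by $\sqrt{2|E|}$ converge to the eigenvalues of the limit, and graph filters and ReLU networks transfer. No random model, tail condition or degree bound is assumed. As applications, we obtain subgraph-count criteria for convergence in the original stretched cut distance, and a model-free guarantee for uniform vertex sampling.
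\end{abstract}

\begin{IEEEkeywords}
Generalized graphons, sparse graph limits, regularizable graphs, graph frequencies, transferability.
\end{IEEEkeywords}

\section{Introduction}\label{sect:intro}

Graph filters and graph neural networks (GNNs) are built from a shift operator such as the adjacency matrix, whose eigenvalues serve as the frequencies of graph signal processing \cite{Ortega}. Since computation on a large graph is costly, one would like to compute on a small graph and reuse the outcome. This calls for a notion of similarity between graphs of different sizes under which frequencies and filter outputs are stable \cite{Levie,Ruiz}.

For dense graphs, graphons supply such a notion, and it rests on three theorems. Every graph sequence has a subsequence that converges to a graphon in cut distance \cite{LS07}. Convergence is equivalent to convergence of subgraph densities \cite{LS06,BCLSV}. These densities determine the limit up to measure-preserving maps \cite{BCL}. The first theorem makes the method applicable to all dense graphs, and the other two allow similarity to be recognized from data.

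A sequence $(G_n)$ is \emph{sparse} if $|E(G_n)|=o(|V(G_n)|^2)$, and its limit in the dense theory is then zero. Borgs, Chayes, Cohn and Holden \cite{BCCH} obtained nonzero limits, called generalized graphons, by stretching every vertex to length $(2|E|)^{-1/2}$. Jian, Ji and Tay \cite{JJT} proved that the eigenvalues divided by $\sqrt{2|E|}$ converge along the random graph process of a generalized graphon whose degree function has all moments. They observed this scaling on a citation network and proposed it as a basis for transfer learning. In \cite{JJT2} they went on to derive operator convergence from convergence in stretched cut distance. These results presuppose a limit, and a limit need not exist. Only sequences with uniformly regular tails converge \cite{BCCH}, and growing stars already violate this condition. Metric convergence and convergence of subgraph counts are not equivalent either \cite{BCCH}. Janson \cite[Remark 1.1]{Janson} drew attention to the loss of compactness and of this equivalence, and encouraged the study of other modes of convergence.

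Several partial remedies are known. Sampling convergence \cite{BCCV} is compact, but it does not control graph frequencies. For instance, one star with $m$ edges and $\lfloor\log m\rfloor$ equal stars with about $m$ edges in total have the same sampling limit, whereas their normalized top eigenvalues tend to $1/\sqrt2$ and $0$. The result closest to ours is \cite[Theorem 2.23]{BCCL}. It shows that convergence in an operator-norm based distance is equivalent to convergence of subgraph densities when the degree functions are uniformly bounded. For graphs this requires maximum degree $O(\sqrt{|E|})$. At the other extreme, Holden and Ruiz \cite{HR} use line graphs to prove convergence of Laplacian eigenvalues for bipartite graphs with degrees of order $|E|$. The compact theories in \cite{KLS,BS} use other normalizations and are not characterized by subgraph counts.

In this paper we prove analogues of all three dense theorems at the scale $\sqrt{|E|}$, with no hypothesis on the graphs. The contributions are as follows.
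\begin{enumerate}
\item We define the locally stretched cut distance and prove that every graph sequence has a subsequence converging to a generalized graphon, together with its graph frequencies.
\item We prove that convergence is equivalent to convergence of the densities of regularizable graphs, that no other test graph can be added, and that these densities determine the limit up to an explicit symmetry.
\item We show that filters and ReLU networks transfer between graphs that are close in this distance, and that every graph is close to a graph of bounded size.
\item We give two subgraph-count criteria for the original stretched cut distance, and prove that uniform vertex sampling preserves the limit of a deterministic graph sequence under two explicit conditions on the sampling rate.
\end{enumerate}
The limit is nonzero exactly when the top eigenvalue is of order $\sqrt{|E|}$, which is the regime studied in \cite{JJT}. Growing graphs of bounded maximum degree converge to zero.

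Section~\ref{sect:def} gives the definitions, and Section~\ref{sect:main} states and proves the main theorem. Sections~\ref{sect:transfer}, \ref{sect:left} and \ref{sect:sample} treat transferability, the stretched cut distance and vertex sampling. Section~\ref{sect:conc} concludes.

\emph{Notations.} Graphs are finite and simple. Graphs named $G$ have at least one edge, and $A_G$ is the adjacency matrix. The numbers of homomorphisms and of injective homomorphisms from $F$ to $G$ are $\hom(F,G)$ and $\inj(F,G)$. We write $I_A$ for an indicator function and $\rho\mu$ for the measure with density $\rho$ with respect to $\mu$. For a kernel $Y$, $\norm{Y}_{\op}$ is the norm of its integral operator on $L^2$, and $\norm{Y}_\square=\sup_{A,B}|\int_{A\times B}Y|$. Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\lambda_{-1}\le\lambda_{-2}\le\dots\le0$, each list being completed by zeros. Relations between measurable functions hold almost everywhere (a.e.), and $0^0=1$.

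\section{Generalized Graphons and Locally Stretched Cut Distance}\label{sect:def}

This section recalls the results that we use, and then introduces the new distance and the test graphs that match it.

\subsection{Generalized Graphons}

A \emph{generalized graphon} $\cW=(W,\mu)$ consists of a $\sigma$-finite atomless measure $\mu$ on a Borel space $S$ and a symmetric integrable function $W:S\times S\to[0,1]$. Let $\fW$ be the class of those with $\norm{W}_1\le1$. The degree function of $\cW$ and the density of a graph $F$ in $\cW$ are
\[
D(x)=\int_S W(x,y)\ud\mu(y),\qquad
t(F,\cW)=\int_{S^{V(F)}}\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}\ud\mu(x_v).
\]
The degree functions of $\cW'$ and $\cW_n$ are written $D'$ and $D_n$. Note that $W$ vanishes a.e.\ outside $\{0<D<\infty\}^2$. The integral operator $T_\cW$ with kernel $W$ is compact and self-adjoint, with eigenvalues $\lambda_j(\cW)$.

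The \emph{stretched canonical graphon} $\cW^{G,s}$ of a graph $G$ lives on $\R_+$. It assigns to the vertices disjoint intervals of length $(2|E(G)|)^{-1/2}$, and its kernel is the indicator of adjacency. It has $L^1$ norm $1$, and
\[
\lambda_j(\cW^{G,s})=\frac{\lambda_j(A_G)}{\sqrt{2|E(G)|}},\qquad
t(F,\cW^{G,s})=h(F,G):=\frac{\hom(F,G)}{(2|E(G)|)^{|V(F)|/2}}
\]
for every $F$ without isolated vertices. Inside a distance we abbreviate $\cW^{G,s}$ to $G$.

To \emph{pad} a graphon is to append a set on which the kernel vanishes. This changes neither the eigenvalues nor the densities of graphs without isolated vertices, and we do it freely. After padding, each of our spaces can be identified with $\R_+$ by a measure-preserving bijection modulo null sets. The \emph{cut distance} $\dcut(\cW_1,\cW_2)$ is the infimum of $\norm{W_1-W_2}_\square$ over these identifications. It is a pseudometric, it is unaffected by padding, and it equals the corresponding infimum over couplings (\cite{BCCH}; see also \cite[Section 2.4]{Janson}). Thus, when $\dcut(\cW_n,\cW)\to0$, we may place all the graphons on one space so that $\norm{W_n-W}_\square\to0$. Graphs $G_n$ converge in \emph{stretched cut distance} if $\dcut(G_n,\cW)\to0$ for some $\cW$.

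A sequence $(\cW_n)$ has \emph{uniformly regular tails} if, for every $\eps>0$, there are sets $B_n$ with $\sup_n\mu_n(B_n)<\infty$ and $\norm{W_n-W_nI_{B_n\times B_n}}_1<\eps$. We rely on the following known facts.

\smallskip
\noindent\textbf{(F1)} \cite[Theorem 15]{BCCH}. A sequence in $\fW$ with uniformly regular tails has a $\dcut$-convergent subsequence, and every $\dcut$-convergent sequence in $\fW$ has uniformly regular tails. The limit can be taken in $\fW$, because the inequalities $0\le\int_{A\times B}W\le\min\{1,\mu(A)\mu(B)\}$ pass to the limit.

\noindent\textbf{(F2)} \cite[Theorem 28]{BCCH}. If $W\ne0$, the graph process generated by $(W,\mu)$ converges almost surely in $\dcut$ to $(W,\norm{W}_1^{-1/2}\mu)$. Its number of edges tends to infinity.

\noindent\textbf{(F3)} \cite{BCL}. If two symmetric $[0,1]$-valued kernels $W,W'$ on Borel probability spaces have the same density of every graph, then there are measure-preserving maps $\phi,\phi'$ from $[0,1]$ to these spaces with $W\circ(\phi\times\phi)=W'\circ(\phi'\times\phi')$ a.e.

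\noindent\textbf{(F4)} Finner's inequality \cite{Finner}. On a finite product of $\sigma$-finite spaces, let $f_i\ge0$ depend only on the coordinates in a nonempty set $A_i$. If $w_i\ge0$ and $\sum_{i:v\in A_i}w_i=1$ for every coordinate $v$, then $\int\prod_if_i^{w_i}\le\prod_i(\int f_i)^{w_i}$. On the right, $f_i$ is integrated over the coordinates in $A_i$.

\subsection{Locally Stretched Cut Distance}

In $\cW^{G,s}$, every edge occupies squares of area $1/(2|E(G)|)$. We keep this area and allow the squares to become rectangles.

\begin{Definition}\label{def:loc}
A measurable function $\rho:S\to(0,\infty)$ is \emph{balanced} for a kernel $U$ if $\rho(x)\rho(y)=1$ for a.e.\ $(x,y)$ with $U(x,y)\ne0$. An \emph{$\eps$-stretch} of $(W,\mu)\in\fW$ is a generalized graphon $(U,\rho\mu)$ such that
\[
0\le U\le W,\qquad \norm{W-U}_{\op}\le\eps\ \text{ on } L^2(\mu),\qquad \rho\text{ is balanced for }U.
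\]
The \emph{locally stretched cut distance} $\dloc(\cW_1,\cW_2)$ is the infimum of the numbers $\eps$ for which $\cW_1$ and $\cW_2$ have $\eps$-stretches $\cU_1$ and $\cU_2$ with $\dcut(\cU_1,\cU_2)\le\eps$.
\end{Definition}

Clearly $\dloc\le\dcut$, so sequences that converge in stretched cut distance keep their limits. We neither claim nor use a triangle inequality for $\dloc$. Theorem~\ref{thm:main} will show that it is uniformly equivalent to a pseudometric.

If $\rho$ is balanced for $U$, then $\{\rho=r\}$ is joined only to $\{\rho=1/r\}$. A balanced function therefore dilates one side of a bipartite component and contracts the other side by the same factor. It leaves the non-bipartite components unchanged.

\begin{Example}\label{exa:three}
Take the disjoint union of $K_{n^2}$, $K_{n,n^3}$ and $K_{1,n^4}$, and add the missing edges of a path through all vertices. The resulting graph $G_n$ is connected, with $|V(G_n)|\sim n^4$ and $2|E(G_n)|\sim7n^4$. A set of $O(n^2)$ vertices misses almost all edges of the star, so no subsequence converges in stretched cut distance.

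Deleting the added edges costs at most $2/\sqrt{2|E(G_n)|}$ in operator norm. Let $\rho=1$ on the clique. On the small and large sides of $K_{n,n^3}$ let $\rho=n$ and $n^{-1}$, and on those of $K_{1,n^4}$ let $\rho=n^2$ and $n^{-2}$. All five vertex classes now have measure tending to $1/\sqrt7$. Hence $G_n$ converges in $\dloc$ to a graphon with one complete block and two complete bipartite blocks. Its nonzero eigenvalues are $1/\sqrt7$ (three times) and $-1/\sqrt7$ (twice). Its $L^1$ norm is $5/7$, the remaining mass having been carried by the path.
\end{Example}

The following properties are used throughout. Part (a) is the usual four-cycle argument; compare \cite[Theorem 1]{JJT2}.

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $Y$ is symmetric, $|Y|\le1$ and $\norm{Y}_1\le2$, then $\norm{Y}_{\op}^2\le\norm{Y}_1$ and $\norm{Y}_{\op}^4\le8\norm{Y}_\square$.
\item[(b)] Let $(U,\mu)\in\fW$ and let $\rho$ be balanced for $U$. The integral of $U$ over any set is the same under $\mu$ and $\rho\mu$. The unitary map $f\mapsto f/\sqrt\rho$ from $L^2(\mu)$ to $L^2(\rho\mu)$ carries $T_{(U,\mu)}$ to $T_{(U,\rho\mu)}$.
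\item[(c)] An $\eps'$-stretch of an $\eps$-stretch is an $(\eps+\eps')$-stretch.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $\norm{Y}_{\op}^2\le\norm{Y}_2^2\le\norm{Y}_1$. The sum of the fourth powers of the eigenvalues of $Y$ is
\[
\iint Y(x,y)\Big[\iint Y(y,z)Y(z,z')Y(z',x)\ud\mu(z)\ud\mu(z')\Big]\ud\mu(x)\ud\mu(y).
\]
Splitting $Y(y,\cdot)$ and $Y(\cdot,x)$ into positive and negative parts bounds the bracket in absolute value by $4\norm{Y}_\square$. This proves (a). Part (b) follows from $U(x,y)\sqrt{\rho(x)\rho(y)}=U(x,y)$. For (c), let $(U',\rho'\rho\mu)$ be an $\eps'$-stretch of $(U,\rho\mu)$. Then $\rho'\rho$ is balanced for $U'$. Moreover $\rho$ is balanced for $U-U'$, so by (b) the operator norm of $U-U'$ is the same under $\mu$ and $\rho\mu$.
\end{proof}

\subsection{Regularizable Graphs}

A \emph{fractional perfect matching} of $F$ is a function $w:E(F)\to[0,1]$ with $\sum_{e\ni v}w_e=1$ at every vertex $v$. If $F$ has one, then for $\cW\in\fW$ and $\rho$ balanced for $W$,
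\begin{equation}\label{eq:fpm}
t(F,\cW)\le1\qquad\text{and}\qquad t(F,(W,\rho\mu))=t(F,\cW).
\end{equation}
The bound goes back to \cite{Alon,FK} and follows from (F4), since $W\le W^{w_e}$. The identity holds because $\prod_v\rho(x_v)=\prod_{uv\in E(F)}(\rho(x_u)\rho(x_v))^{w_{uv}}$.

\begin{Definition}
A graph is \emph{regularizable} \cite{Berge} if it has a fractional perfect matching that is positive on every edge. We denote by $\cR$ the set of connected regularizable graphs with at least three vertices.
\end{Definition}

The set $\cR$ contains all cycles, all $K_k$ with $k\ge3$ and all $K_{k,k}$ with $k\ge2$. It contains no tree, and it does not contain $K_4$ with an edge removed.

\section{Convergence of Arbitrary Graph Sequences}\label{sect:main}

We now state the main result. Its proof occupies the rest of this section.

\begin{Theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] \emph{Compactness.} Every sequence in $\fW$, and in particular every sequence of graphs, has a subsequence that converges in $\dloc$ to an element of $\fW$. Every element of $\fW$ is the limit of a sparse graph sequence.
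\item[(ii)] \emph{Equivalence.} For $\cW_n,\cW\in\fW$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\dloc(\cW_n,\cW)\to0$;
\item[(b)] $t(F,\cW_n)\to t(F,\cW)$ for every $F\in\cR$;
\item[(c)] there are $\eps_n\to0$ and $\eps_n$-stretches $\cU_n$ of $\cW_n$ with $\dcut(\cU_n,\cW)\to0$.
\end{enumerate}
For any two sequences in $\fW$, $\dloc(\cW_n,\cW_n')\to0$ if and only if $t(F,\cW_n)-t(F,\cW_n')\to0$ for every $F\in\cR$.
\item[(iii)] \emph{Uniqueness.} We have $\dloc(\cW,\cW')=0$ if and only if $\dcut((W,\rho\mu),\cW')=0$ for some $\rho$ that is balanced for $W$.
\item[(iv)] \emph{Graph frequencies.} If $\dloc(G_n,\cW)\to0$, then
\[
\lim_{n\to\infty}\ \sup_{j\ne0}\Big|\frac{\lambda_j(A_{G_n})}{\sqrt{2|E(G_n)|}}-\lambda_j(\cW)\Big|=0.
\]
\end{enumerate}
\end{Theorem}

In particular, $(G_n)$ has a limit if and only if $h(F,G_n)$ converges for each $F\in\cR$. If $\cR=\{F_1,F_2,\dots\}$, then $\dloc$ is uniformly equivalent to the pseudometric $\sum_i2^{-i}|t(F_i,\cW)-t(F_i,\cW')|$, under which $\fW$ is compact and graphs are dense. The possible limits of normalized graph frequencies are exactly the spectra of the elements of $\fW$.

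\subsection{Compactness}

An edge matters spectrally only if the product of the degrees of its endpoints is comparable to $|E|$. One half of this observation is the classical bound $\lambda_1\le\max_{uv\in E}\sqrt{d_ud_v}$ \cite{BZ}; edges with small degree product are also discarded in the eigenvalue algorithms of \cite{BDDMR}. On the remaining edges, $|\log D|$ is nearly the same at both ends. We apply the concentration-compactness idea of Lions \cite{Lions} to the distribution of this quantity.

\begin{Proposition}\label{prop:compact}
Along a subsequence, any sequence $(\cW_n)$ in $\fW$ has $\eps_n$-stretches, with $\eps_n\to0$, that converge in $\dcut$ to an element of $\fW$.
\end{Proposition}

\begin{proof}
\emph{Step 1: construction.} On $\{0<D_n<\infty\}$ let $\ell_n=\log D_n$. For integers $k\ge0$, define the $k$th level and its mass by
\[
A_{n,k}=\{k\le|\ell_n|<k+1\},\qquad p_n(k)=\int_{A_{n,k}}D_n\ud\mu_n.
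\]
Then $\sum_kp_n(k)\le1$. Choose distinct levels $k_{n,1},k_{n,2},\dots$, each of largest mass among the levels not yet chosen. Put $B_{n,J}=\bigcup_{1\le i\le J}A_{n,k_{n,i}}$. Any level other than the first $J$ chosen ones has mass at most $1/J$. Also put $k_{n,0}=0$.

By a diagonal argument we pass to a subsequence on which $p_n(k_{n,i})\to p_i$ for all $i\ge1$, and on which $|k_{n,i}-k_{n,j}|$ either stays bounded or tends to infinity for all $i,j\ge0$. Let $r(i)$ be the least $j\ge0$ for which it stays bounded. We have $\sum_ip_i\le1$. Choose $J_n\to\infty$ so slowly that
\begin{equation}\label{eq:slow}
\sum_{i=1}^{J_n}|p_n(k_{n,i})-p_i|\to0.
\end{equation}
Define
\[
\rho_n(x)=\exp\big(k_{n,r(i)}\sgn\ell_n(x)\big)\qquad\text{for }x\in A_{n,k_{n,i}},\ 1\le i\le J_n,
\]
and $\rho_n=1$ elsewhere. Let $U_n(x,y)=W_n(x,y)$ if $x,y\in B_{n,J_n}$ and $\rho_n(x)\rho_n(y)=1$, and let $U_n(x,y)=0$ otherwise. Then $\rho_n$ is balanced for $U_n$.

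\emph{Step 2: $\norm{W_n-U_n}_{\op}\to0$.} Fix integers $L,J\ge1$. We split the pairs $(x,y)$ according to the value of $\ell_n(x)+\ell_n(y)$. On the set where this value is below $-L$, the Cauchy--Schwarz inequality gives
\[
\iint W_n(x,y)|f(x)g(y)|\le e^{-L/2}\iint W_n(x,y)\frac{|f(x)|}{\sqrt{D_n(x)}}\frac{|g(y)|}{\sqrt{D_n(y)}}\le e^{-L/2}\norm{f}_2\norm{g}_2.
\]
The set where the value exceeds $L$ has measure at most $e^{-L}$ by Markov's inequality, since $\iint D_n(x)D_n(y)\le1$. By Lemma~\ref{lem:basic}(a), the restriction of $W_n$ to this set also has operator norm at most $e^{-L/2}$.

Now let $|\ell_n(x)+\ell_n(y)|\le L$. The levels of $x$ and $y$ then differ by at most $L$. Suppose that they are $k_{n,i}$ and $k_{n,j}$ with $1\le i,j\le J$, and that $n$ is large in terms of $L$ and $J$. Then $r(i)=r(j)$. If this common index is $0$, then $\rho_n(x)=\rho_n(y)=1$. Otherwise both levels exceed $L$, so $\ell_n(x)$ and $\ell_n(y)$ have opposite signs and $\rho_n(x)\rho_n(y)=1$. In both cases $U_n(x,y)=W_n(x,y)$.

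On this third set, $W_n-U_n$ is therefore bounded by the sum of the blocks $W_nI_{A_{n,k}\times A_{n,k+s}}$ with $|s|\le L$ and $\min\{p_n(k),p_n(k+s)\}\le1/J$. Each block has $L^1$ norm at most $1/J$, and hence Hilbert--Schmidt norm at most $J^{-1/2}$. For fixed $s$, the blocks have disjoint row sets and disjoint column sets, so their sum has operator norm at most $J^{-1/2}$. The operator norm is monotone on nonnegative kernels, and so
\[
\limsup_{n\to\infty}\norm{W_n-U_n}_{\op}\le2e^{-L/2}+(2L+1)J^{-1/2}.
\]
Let $J\to\infty$ and then $L\to\infty$.

\emph{Step 3: regular tails.} Fix $J$ and take $n$ with $J_n\ge J$. On $A_{n,k_{n,i}}$ with $i\le J$ we have $|\log\rho_n-\ell_n|\le|k_{n,i}-k_{n,r(i)}|+1$, which is bounded in $n$. Thus $\rho_n\le C_JD_n$ on $B_{n,J}$ for a constant $C_J$, and $(\rho_n\mu_n)(B_{n,J})\le C_J$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:slow}, the mass of $(U_n,\rho_n\mu_n)$ outside $B_{n,J}\times B_{n,J}$ is at most
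\[
2\sum_{J<i\le J_n}p_n(k_{n,i})\le2\sum_{i>J}p_i+o(1).
\]
Finitely many terms do not affect tail regularity. Hence $(U_n,\rho_n\mu_n)$ has uniformly regular tails, and (F1) completes the proof.
\end{proof}

When the $\cW_n$ come from graphs, this construction deletes a set of edges and gives each vertex a length that depends only on its degree.

\subsection{Counting Lemma}

We next show that regularizable densities are Lipschitz in the operator norm, however unbounded the degrees may be.

\begin{Proposition}\label{prop:count}
Let $F\in\cR$, and let $\cW,\cW'\in\fW$ be defined on the same measure space. Then
\begin{equation}\label{eq:lip}
|t(F,\cW)-t(F,\cW')|\le|E(F)|\,\norm{W-W'}_{\op}.
\end{equation}
For arbitrary $\cW_1,\cW_2\in\fW$ with $\dloc(\cW_1,\cW_2)<\eps\le1$,
\begin{equation}\label{eq:holder}
|t(F,\cW_1)-t(F,\cW_2)|\le4|E(F)|\eps^{1/4},\qquad \sup_{j\neq0}|\lambda_j(\cW_1)-\lambda_j(\cW_2)|\le4\eps^{1/4}.
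\end{equation}
\end{Proposition}

\begin{proof}
We first claim that for each edge $e$ there is a fractional perfect matching $w$ with $w_e=1/2$. Take a positive one, $w^0$. Since $F$ is connected and has at least three vertices, $0<w^0_e<1$. View $w^0$ as a symmetric doubly stochastic matrix. By Birkhoff's theorem it is a convex combination of matrices $(P+P^{\top})/2$, where $P$ is a permutation matrix supported on the edges of $F$. These are fractional perfect matchings with values in $\{0,1/2,1\}$. At $e$, one of them is at least $1/2$ and one is at most $1/2$. A convex combination of the two proves the claim.

Replace $W$ by $W'$ one edge at a time. All integrals converge absolutely by (F4), and the step at the edge $uv$ contributes
\[
\Theta=\int(W-W')(x_u,x_v)\prod_{ab\in E(F)\setminus\{uv\}}W_{ab}(x_a,x_b),\qquad W_{ab}\in\{W,W'\}.
\]
Let $D_{ab}$ be the degree function of $W_{ab}$, and choose $w$ with $w_{uv}=1/2$. Fix all variables except $x_u$ and $x_v$. The factors of the product that contain $x_u$ form the function $f(x_u)=\prod_{a\sim u,\,a\ne v}W_{ua}(x_u,x_a)$. The numbers $2w_{ua}$ with $a\neq v$ sum to $1$, and $f^2\le\prod_aW_{ua}^{2w_{ua}}$. H\"older's inequality gives $\norm{f}_2\le\prod_aD_{ua}(x_a)^{w_{ua}}$. The same bound holds at $v$. Integrating first over $x_u$ and $x_v$, we obtain
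\[
|\Theta|\le\norm{W-W'}_{\op}\int\prod_{\substack{a\sim u\\a\ne v}}D_{ua}(x_a)^{w_{ua}}\prod_{\substack{a\sim v\\a\ne u}}D_{va}(x_a)^{w_{va}}\prod_{\substack{ab\in E(F)\\a,b\notin\{u,v\}}}W_{ab}(x_a,x_b)^{w_{ab}}.
\]
The exponents at each remaining vertex sum to $1$, and each $D_{ab}$ and $W_{ab}$ has integral at most $1$. By (F4) the last integral is at most $1$. This proves \eqref{eq:lip}.

For \eqref{eq:holder}, pass from $\cW_1$ and $\cW_2$ to $\eps$-stretches, placed on one space within cut norm $\eps$ of each other. The changes of measure affect neither $t(F,\cdot)$ nor the eigenvalues, by \eqref{eq:fpm} and Lemma~\ref{lem:basic}(b). The three changes of kernel have operator norms summing to at most $2\eps+(8\eps)^{1/4}\le4\eps^{1/4}$. Apply \eqref{eq:lip} and Weyl's inequality.
\end{proof}

The family $\cR$ cannot be enlarged. The graph $K_2$ must be excluded because large perfect matchings converge to zero while $h(K_2,\cdot)=1$. The other candidates fail even for the $L^1$ norm.

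\begin{Proposition}\label{prop:max}
Let $F\notin\cR$ be connected with $k\ge3$ vertices. There are $\cW_n,\cW_n'\in\fW$ on $\R_+$ such that $\norm{W_n-W_n'}_1\to0$ and $\inf_n\,[t(F,\cW_n)-t(F,\cW_n')]>0$.
\end{Proposition}

\begin{proof}
Stiemke's lemma states that either $Az=0$ has a strictly positive solution, or $A^{\top}y$ is nonnegative and nonzero for some $y$. The equations $\sum_{e\ni v}w_e-s=0$, $v\in V(F)$, have no strictly positive solution $(w,s)$. So there is $y\in\R^{V(F)}$ with $y_u+y_v\ge0$ on every edge and $\sum_vy_v\le0$, where at least one inequality is strict. If the last one is strict, add a small positive constant to $y$. We may thus assume that $y_u+y_v>0$ on some edge.

Let $c=(2|E(F)|)^{-1/2}$. Let $W_n$ be the adjacency kernel of $F$ in which $v$ is an interval of length $cn^{-y_v}$, so that $\norm{W_n}_1\le1$. Obtain $W_n'$ by deleting the edges with $y_u+y_v>0$. Then $\norm{W_n-W'_n}_1\to0$. The configurations with each $x_v$ in the interval of $v$ contribute $c^kn^{-\sum_vy_v}\ge c^k$ to $t(F,\cW_n)$ and nothing to $t(F,\cW_n')$. Since $W_n'\le W_n$, the claim follows.
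\end{proof}

\subsection{Uniqueness}

The measure $D\mu$ is finite, so the dense theory applies to $(W,D\mu)$. We show that regularizable densities determine this degree-biased graphon, and that it in turn determines $\mu$ up to a balanced factor. The second step is a version of the uniqueness of Sinkhorn scaling \cite{SK}, and we begin with it.

\begin{Lemma}\label{lem:scale}
Let $\cW,\cW'\in\fW$, and let $(\Omega,\pi)$ be a finite measure space. Suppose that $\phi$ and $\phi'$ push $\pi$ forward to $D\mu$ and $D'\mu'$, and that $W\circ(\phi\times\phi)=W'\circ(\phi'\times\phi')$. Then there is a function $\rho$, balanced for $W$, with
\[
\rho\circ\phi=\frac{D\circ\phi}{D'\circ\phi'}\qquad\text{and}\qquad\dcut((W,\rho\mu),\cW')=0.
\]
\end{Lemma}

\begin{proof}
Let $Z$ be the common kernel on $\Omega$. The functions $d=D\circ\phi$ and $d'=D'\circ\phi'$ are positive and finite a.e. The measures $\nu=\pi/d$ and $\nu'=\pi/d'$ are pushed forward by $\phi$ and $\phi'$ to the restrictions of $\mu$ and $\mu'$ to $\{D>0\}$ and $\{D'>0\}$. Therefore
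\begin{equation}\label{eq:marg}
\int Z(\omega,\omega')\ud\nu(\omega')=d(\omega),\qquad\int Z(\omega,\omega')\ud\nu'(\omega')=d'(\omega).
\end{equation}
It follows that both marginals of $Z(\nu\times\nu)$ and both marginals of $Z(\nu'\times\nu')$ equal $\pi$.

Write $\nu'=e^g\nu$ with $g=\log(d/d')$, and let $g_N=\max\{-N,\min\{g,N\}\}$. The bounded function $g_N(\omega)+g_N(\omega')$ has the same integral under these two finite measures, so
\[
\iint\big(g_N(\omega)+g_N(\omega')\big)\big(e^{g(\omega)+g(\omega')}-1\big)Z(\omega,\omega')\ud\nu(\omega)\ud\nu(\omega')=0.
\]
Truncation is odd and nondecreasing, so the integrand is nonnegative. It therefore vanishes a.e.\ for every $N$. Letting $N\to\infty$ gives $g(\omega)+g(\omega')=0$ a.e.\ on $\{Z>0\}$.

Since $Z=W\circ(\phi\times\phi)$, the second identity in \eqref{eq:marg} expresses $d'(\omega)$ as a measurable function of $\phi(\omega)$. Hence $d/d'=\rho\circ\phi$ for some $\rho:S\to(0,\infty)$, and $\rho$ is balanced for $W$ by the previous paragraph. The image of $\nu'$ under $(\phi,\phi')$ couples the restriction of $\rho\mu$ to $\{D>0\}$ with the restriction of $\mu'$ to $\{D'>0\}$. The two kernels agree under this coupling, so the cut distance is zero.
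\end{proof}

\begin{Proposition}\label{prop:unique}
If $\cW,\cW'\in\fW$ and $t(F,\cW)=t(F,\cW')$ for all $F\in\cR$, then $\dcut((W,\rho\mu),\cW')=0$ for some $\rho$ that is balanced for $W$.
\end{Proposition}

\begin{proof}
Let $H$ be any connected graph with $k\ge2$ vertices. Consider the measure
\[
\ud\beta=\prod_{uv\in E(H)}W(x_u,x_v)\prod_{v\in V(H)}W(x_v,y_v)\ud\mu(x_v)\ud\mu(y_v)
\]
on $S^{2k}$. Its total mass is $t(H,(W,D\mu))\le1$. Put
\[
Q(y,y')=\iint W(y,x)W(x,x')W(x',y')\ud\mu(x)\ud\mu(x'),
\]
so that $0\le Q\le\norm{W}_1\le1$. Fix an edge $uv$ of $H$. Bound the factors of the other edges of $H$ by $1$, and integrate out all variables except $y_u$ and $y_v$. This gives $\beta\{Q(y_u,y_v)=0\}\le\iint QI_{\{Q=0\}}=0$. By dominated convergence,
\begin{equation}\label{eq:prism}
t(H,(W,D\mu))=\lim_{N\to\infty}\int\prod_{uv\in E(H)}\big[1-(1-Q(y_u,y_v))^N\big]\ud\beta.
\end{equation}

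For fixed $N$, the integral is a linear combination, with coefficients independent of $\cW$, of the integrals $\int\prod_{uv}Q(y_u,y_v)^{n_{uv}}\ud\beta$ with all $n_{uv}\ge1$. Such an integral equals $t(F,\cW)$ for the following graph $F$. Start with $H$ and attach a new neighbor $v'$ to each vertex $v$. Then, for each $uv\in E(H)$, join $u'$ to $v'$ by $n_{uv}$ paths of length three with new internal vertices.

This graph belongs to $\cR$. Indeed, give weight $1/k$ to each edge of $H$ and weight $1-\deg_H(v)/k$ to $vv'$. On each path from $u'$ to $v'$, use the successive weights
\[
\frac1{kn_{uv}},\qquad 1-\frac1{kn_{uv}},\qquad\frac1{kn_{uv}}.
\]
All weights are positive, and they sum to $1$ at every vertex. Hence \eqref{eq:prism} shows that $t(H,(W,D\mu))=t(H,(W',D'\mu'))$.

Complete $D\mu$ and $D'\mu'$ to probability measures by adding to each space one point at which the kernel vanishes. The two kernels now have the same density of every graph, so (F3) provides maps $\phi,\phi'$ with a common pullback kernel. For $D\mu$-a.e.\ $x$ we have $\int W(x,y)D(y)\ud\mu(y)>0$, and likewise for $\cW'$. Thus the preimages of the two added points both coincide a.e.\ with the set on which the pullback kernel has degree zero. Remove this set and apply Lemma~\ref{lem:scale}.
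\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $\cW_n\Rightarrow\cW$ for condition (c). It says that the sequence of numbers
\[
\inf\{\eps:\ \cW_n\text{ has an $\eps$-stretch within cut distance $\eps$ of }\cW\}
\]
tends to zero. So it holds as soon as every subsequence has a further subsequence on which it holds.

\emph{Step 1: if $\cW_n\Rightarrow(W,\mu)$ and $\rho$ is balanced for $W$, then $\cW_n\Rightarrow(W,\rho\mu)$.} Place the stretches $\cU_n$ on the padded space of $W$, with $\norm{U_n-W}_\square\to0$, and let $\rho=1$ on the padding. Only countably many level sets of $\rho$ have positive measure. By Fubini's theorem, $W$ is therefore carried by countably many rectangles $\{\rho=r\}\times\{\rho=1/r\}$. Given $\eta>0$, choose a symmetric union $\Gamma$ of finitely many of them, say $q$, with $\norm{W-WI_\Gamma}_1<\eta^2$.

Convergence in cut norm gives $\norm{U_n-U_nI_\Gamma}_1<\eta^2$ for large $n$. By Lemma~\ref{lem:basic}, $(U_nI_\Gamma,\rho\mu)$ is then an $(\eps_n+\eta)$-stretch of $\cW_n$, up to padding. Since $\rho(x)\rho(y)=1$ on $\Gamma$ and on $\{W>0\}$, its cut distance to $(W,\rho\mu)$ is at most $q\norm{U_n-W}_\square+\eta^2$, where the norm is taken under $\mu$. As $\eta$ is arbitrary, the claim follows.

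\emph{Step 2: parts (ii), (iii) and (iv).} Condition (c) implies (a) by definition, and (a) implies (b) by \eqref{eq:holder}. Assume (b). By Proposition~\ref{prop:compact}, any subsequence has a further subsequence with $\cW_n\Rightarrow\cW^*$ for some $\cW^*\in\fW$. Since (c) implies (b), the graphons $\cW^*$ and $\cW$ have the same densities on $\cR$. Proposition~\ref{prop:unique} and Step 1 give $\cW_n\Rightarrow\cW$ along the further subsequence. This proves (c).

For two sequences, one direction is \eqref{eq:holder}. Conversely, suppose that the differences of the densities tend to zero. Any subsequence has a further subsequence with $\cW_n\Rightarrow\cW^*$. Along it, $\cW_n'\Rightarrow\cW^*$ by the equivalence of (b) and (c). The triangle inequality for $\dcut$ then gives $\dloc(\cW_n,\cW_n')\to0$.

Part (iii) follows from \eqref{eq:holder} and Proposition~\ref{prop:unique} in one direction, and from Definition~\ref{def:loc} in the other. Part (iv) is contained in \eqref{eq:holder}.

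\emph{Step 3: part (i).} The first assertion follows from Proposition~\ref{prop:compact}. For the second, the zero graphon is the limit of perfect matchings, so let $a=\norm{W}_1>0$. By (F2), there are graphs $H_n$ with $m_n\to\infty$ edges and $\dcut(H_n,(W,a^{-1/2}\mu))\to0$. Form $G_n$ by adding to $H_n$ a disjoint matching with $\lceil(a^{-1}-1)m_n+m_n^{2/3}\rceil$ edges. The sequence $(G_n)$ is sparse.

Deleting the matching from $\cW^{G_n,s}$ costs $o(1)$ in operator norm. It leaves $\cW^{H_n,s}$ with its measure multiplied by $c_n\sqrt a$, where $1\ge c_n\to1$. This graphon is within cut distance $o(1)$ of $(W,c_n\mu)$. Finally $\dcut((W,c_n\mu),\cW)\le1-c_n^2$, as is seen by realizing the two graphons on $S\times[0,c_n]\subseteq S\times[0,1]$.
\end{proof}

\section{Transferability of Filters and Neural Networks}\label{sect:transfer}

Theorem~\ref{thm:main} controls signals as well as frequencies. Let $T_G=A_G/\sqrt{2|E(G)|}$, so that $\norm{T_G}\le1$. A \emph{ReLU network} $\Phi(T,X)$ acts on a multichannel signal $X$ by finitely many layers
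\[
X\mapsto\sigma\Big(\sum_{r=0}^KT^rXC_r\Big).
\]
Here the $C_r$ are channel-mixing matrices that depend on the layer, and $\sigma$ is the pointwise positive part or the identity. We assume that $C_0=0$ in the first layer, since the identity map on a large graph cannot factor through a small graph. Signals carry the Euclidean norm.

\begin{Theorem}\label{thm:transfer}
Let $\dloc(G_1,G_2)<\eps\le1$. There is a matrix $P:\R^{V(G_1)}\to\R^{V(G_2)}$, with nonnegative entries and $\norm{P}\le1$, such that every ReLU network $\Phi$ and every signal $X$ on $G_1$ satisfy
\[
\norm{\Phi(T_{G_1},X)-P^{\top}\Phi(T_{G_2},PX)}\le C_\Phi\,\eps^{1/4}\norm{X},
\]
where $C_\Phi$ depends only on $\Phi$. For every continuous filter $g$ on $[-1,1]$ with $g(0)=0$,
\[
\norm{g(T_{G_1})-P^{\top}g(T_{G_2})P}\le\omega_g(\eps),
\]
where the function $\omega_g$ depends only on $g$, and $\omega_g(\eps)\to0$ as $\eps\to0$.
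\end{Theorem}

\begin{proof}
Take $\eps$-stretches $(U_i,\rho_i\mu_i)$ of the two graphs, identified with graphons on $\R_+$ so that $\norm{U_1-U_2}_\square\le\eps$. Define $J_i:\R^{V(G_i)}\to L^2(\R_+)$ by embedding a vector isometrically as a step function, dividing by $\sqrt{\rho_i}$ and applying the identification. Each $J_i$ is a linear isometry that commutes with taking positive parts. By Lemma~\ref{lem:basic}, the operators $\hat T_i=J_iT_{G_i}J_i^*$ satisfy
\[
\norm{\hat T_1-\hat T_2}\le2\eps+(8\eps)^{1/4}\le4\eps^{1/4}.
\]
Put $P=J_2^*J_1$. Layer by layer, $J_i\Phi(T_{G_i},X')=\Phi(\hat T_i,J_iX')$ for every signal $X'$ on $G_i$. Moreover $\hat T_2J_2PX=\hat T_2J_1X$, and the first layer sees its input only through the shift. Hence
\[
\Phi(T_{G_1},X)-P^{\top}\Phi(T_{G_2},PX)=J_1^*\big[\Phi(\hat T_1,J_1X)-\Phi(\hat T_2,J_1X)\big].
\]
The first bound follows by induction on the layers, because $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$, $\norm{\hat T_i}\le1$ and $\norm{\hat T_1^r-\hat T_2^r}\le4r\eps^{1/4}$.

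Since $g(0)=0$, we have $g(\hat T_i)=J_ig(T_{G_i})J_i^*$. The second difference is therefore $J_1^*[g(\hat T_1)-g(\hat T_2)]J_1$. Uniform approximation of $g$ by polynomials gives the second bound.
\end{proof}

\begin{Corollary}\label{cor:finite}
For every $\eps>0$ there are a finite set $\cR_\eps\subset\cR$, a number $\eta>0$ and an integer $N$ with the following properties.
\begin{enumerate}
\item[(i)] If $|h(F,G)-h(F,G')|<\eta$ for all $F\in\cR_\eps$, then $\dloc(G,G')<\eps$.
\item[(ii)] For every graph $G$ there is a graph $G'$ with at most $N$ vertices and $\dloc(G,G')<\eps$.
\end{enumerate}
\end{Corollary}

\begin{proof}
If (i) failed, there would be two sequences of graphs whose density differences tend to zero on $\cR$ while their distance stays at least $\eps$. This contradicts Theorem~\ref{thm:main}(ii). By \eqref{eq:fpm}, the vectors $(h(F,G))_{F\in\cR_\eps}$ lie in a unit cube, so finitely many graphs provide an $\eta$-net for them. This proves (ii).
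\end{proof}

Finitely many subgraph counts thus certify transferability between two graphs, whatever their sizes, edge densities and degree distributions.

\section{Convergence in Stretched Cut Distance}\label{sect:left}

We now return to the distance used in \cite{BCCH,JJT,JJT2}. Call $\cW$ \emph{rigid} if every function balanced for $W$ equals $1$ a.e.\ on $\{D>0\}$. This says that $\cW$ has no bipartite component. It holds, for example, if $W>0$ a.e.\ on $\{D>0\}^2$.

\begin{Theorem}\label{thm:left}
\begin{enumerate}
\item[(i)] Let $\cW$ be rigid with $\norm{W}_1=1$. Then $\dcut(G_n,\cW)\to0$ if and only if $h(F,G_n)\to t(F,\cW)$ for all $F\in\cR$.
\item[(ii)] Suppose that $h(F,G_n)$ has a finite limit for every connected $F$ with at least one edge. Then $(G_n)$ converges in stretched cut distance if and only if it has uniformly regular tails.
\end{enumerate}
\end{Theorem}

Part (i) assumes no tail or degree condition. In part (ii) the degrees may be unbounded, unlike in \cite[Theorem 2.23]{BCCL}, and their moments may grow arbitrarily fast.

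\begin{proof}
(i) Necessity follows from \eqref{eq:holder}. For sufficiency, Theorem~\ref{thm:main}(ii) gives stretches $\cU_n=(U_n,\rho_n\mu_n)$ of $\cW^{G_n,s}$. We place them on the space of $W$ so that $\norm{U_n-W}_\square\to0$, with $\rho_n=1$ on any padding. For $s\in\{-1,0,1\}$ let $A_n^s=\{\sgn\log\rho_n=s\}$. Given a subsequence, pass to a further one on which $I_{A_n^s}\to f_s$ in the weak-$*$ topology of $L^\infty$. Then $f_s\ge0$ and $\sum_sf_s=1$. Approximating $W$ in $L^1$ by finite sums of product functions shows that
\[
\int_{A_n^s\times A_n^{s'}}U_n\longrightarrow\iint W(x,y)f_s(x)f_{s'}(y)\ud\mu(x)\ud\mu(y).
\]
The left side vanishes unless $s+s'=0$. So for a.e.\ $(x,y)$ with $W(x,y)>0$, there is an $s$ with $f_s(x)=f_{-s}(y)=1$. Thus $2^{f_1-f_{-1}}$ is balanced for $W$, and rigidity gives $f_0=1$ on $\{D>0\}$.

It follows that $U_nI_{A_n^0\times A_n^0}$ has mass tending to $1$. This kernel lives where the measure was not changed. It lies below the kernels of both $\cW^{G_n,s}$ and $\cU_n$, which have mass at most $1$. Hence $\dcut(G_n,\cU_n)\to0$ and $\dcut(G_n,\cW)\to0$ along the further subsequence. This proves (i).

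(ii) Necessity is part of (F1). For sufficiency, by (F1) it is enough to prove that any two subsequential limits $\cW$ and $\cW'$ have cut distance zero. Let $H$ be any graph, and let $H^c$ be obtained by attaching $c(v)\in\{1,2\}$ leaves to each vertex $v$. Then
\begin{equation}\label{eq:leaves}
t(H^c,\cW)=\int\prod_{uv\in E(H)}W(x_u,x_v)\prod_{v\in V(H)}D(x_v)^{c(v)}\ud\mu(x_v).
\end{equation}

We first show that this equals $\lim_nh(H^c,G_n)$. Along the subsequence, place $\cW_n=\cW^{G_n,s}$ on the space of $W$ with $\norm{W_n-W}_\square\to0$. Then $\norm{D_n-D}_1\le2\norm{W_n-W}_\square\to0$. The numbers $\norm{D_n}_3^3=h(K_{1,3},G_n)$ are bounded, so $D\in L^3$ by Fatou's lemma and $D_n\to D$ in $L^2$ by interpolation. Thus $D_n^i\to D^i$ in $L^1$ for $i=1,2$. For fixed bounded integrable weights $g_v$, replacing one edge at a time shows that
\[
\int\prod_{uv}W_n(x_u,x_v)\prod_vg_v(x_v)\longrightarrow\int\prod_{uv}W(x_u,x_v)\prod_vg_v(x_v).
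\]
These multilinear forms are bounded by $\prod_v\norm{g_v}_1$, so the convergence extends to weights that converge in $L^1$. This proves the claim. In particular $t(H^c,\cW)=t(H^c,\cW')<\infty$ for all $H$ and $c$.

Give $S\times\{1,2\}$ the measure that equals $D^i\mu$ on the $i$th layer, and the kernel
\[
\tilde W((x,i),(y,j))=\tfrac15\big(W(x,y)+2(i+j-2)\big)\in[0,1].
\]
Do the same for $\cW'$. The total mass and all densities of $\tilde W$ are linear combinations of the quantities \eqref{eq:leaves}, with coefficients independent of $\cW$. After normalization, (F3) gives a common pullback of $\tilde W$ and $\tilde W'$ on a finite measure space $(\Omega,\pi)$. The value of $\tilde W$ determines both $i+j$ and $W(x,y)$. Hence the two maps assign the same layer to a.e.\ point. We obtain a partition $\Omega=\Omega_1\cup\Omega_2$ and maps $\phi:\Omega\to S$ and $\phi':\Omega\to S'$ with $W\circ(\phi\times\phi)=W'\circ(\phi'\times\phi')$. They push the restriction of $\pi$ to $\Omega_i$ forward to $D^i\mu$ and $(D')^i\mu'$.

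Put $d=D\circ\phi$ and $d'=D'\circ\phi'$. Lemma~\ref{lem:scale}, applied on $\Omega_1$, gives a balanced $\rho$ with $\dcut((W,\rho\mu),\cW')=0$ and $d/d'=\rho\circ\phi$ on $\Omega_1$. Whenever $d/d'=\rho\circ\phi$ holds on $\Omega_i$, we have for a.e.\ $\omega\in\Omega$, with $x=\phi(\omega)$,
\[
d'(\omega)=\int_{\Omega_i}\frac{W(x,\phi(\omega'))}{d'(\omega')^i}\ud\pi(\omega')=\int_SW(x,y)\rho(y)^i\ud\mu(y)=\frac{d(\omega)}{\rho(x)^i}.
\]
The case $i=1$ shows that $d/d'=\rho\circ\phi$ on all of $\Omega$. We may then take $i=2$, which gives $\rho=\rho^2$ on $\{D>0\}$. So $\rho=1$ there, and $\dcut(\cW,\cW')=0$.
\end{proof}

\section{Uniform Vertex Sampling}\label{sect:sample}

The experiments in \cite{JJT,JJT2} draw random induced subgraphs of one fixed network, and explain the growth of their eigenvalues by postulating an underlying generalized graphon. We show that no such postulate is needed when vertices are sampled independently at a sufficient rate. Let $G[p]$ be the subgraph induced by keeping each vertex independently with probability $p$, and let $\Delta(G)$ be the maximum degree.

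\begin{Theorem}\label{thm:sample}
Let $(G_n)$ be any sequence of graphs, and let $p_n\in(0,1]$ satisfy
\begin{equation}\label{eq:rate}
p_n^2|E(G_n)|\to\infty,\qquad\Delta(G_n)=o(p_n|E(G_n)|).
\end{equation}
Then $G_n[p_n]$ has an edge with probability tending to $1$, and $\dloc(G_n[p_n],G_n)\to0$ in probability. In particular,
\[
\sup_{j\ne0}\Big|\frac{\lambda_j(A_{G_n[p_n]})}{\sqrt{2|E(G_n[p_n])|}}-\frac{\lambda_j(A_{G_n})}{\sqrt{2|E(G_n)|}}\Big|\to0\quad\text{in probability.}
\]
\end{Theorem}

\begin{proof}
We omit the index $n$. Put $M=2|E(G)|$, $\Lambda=\max\{\Delta(G),\sqrt M\}$ and $\theta=\Lambda/(pM)$. By \eqref{eq:rate}, $\theta\to0$, and we assume $\theta\le1$. Let $F$ have $k$ vertices and a fractional perfect matching, and put $X_F=\hom(F,G[p])/(p^2M)^{k/2}$. Sorting homomorphisms by their fibers gives
\begin{equation}\label{eq:bias}
\mathbb{E}X_F-h(F,G)=M^{-k/2}\sum_{\Pi}\big(p^{|\Pi|-k}-1\big)\inj(F/\Pi,G).
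\end{equation}
Here $\Pi$ ranges over the partitions of $V(F)$ into independent sets, and $F/\Pi$ is the simple quotient graph.

Fix $\Pi$ and let $q=k-|\Pi|$. By Birkhoff's theorem, $V(F)$ is covered by vertex-disjoint edges and cycles. Delete all but one vertex from each class of $\Pi$. The edges and cycles that are hit break into at most $q$ paths, each of which has a matching that misses at most one vertex. So disjoint edges and cycles cover all but $r\le q$ vertices of $F/\Pi$. Enlarging the cover by edges, we may assume that the uncovered vertices are independent. Each of them then has a covered neighbor, because $F/\Pi$ has no isolated vertex. Applying \eqref{eq:fpm} to the cover, we obtain
\[
\inj(F/\Pi,G)\le M^{(k-q-r)/2}\Lambda^r\le M^{k/2}(\Lambda/M)^q,
\]
where the second step uses $\Lambda\ge\sqrt M$. The term with $q=0$ in \eqref{eq:bias} vanishes, so
\[
0\le\mathbb{E}X_F-h(F,G)\le k^k\theta.
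\]

Apply this bound also to the disjoint union of two copies of $F$, for which the random variable is $X_F^2$. It follows that $\mathbb{E}(X_F-h(F,G))^2\le(2k)^{2k}\theta\to0$. In particular $X_{K_2}\to1$ in probability. Since $h(F,G[p])=X_F/X_{K_2}^{k/2}$ and $h(F,G)\le1$, we get $h(F,G[p])-h(F,G)\to0$ in probability for every $F\in\cR$. Corollary~\ref{cor:finite}(i) and \eqref{eq:holder} complete the proof.
\end{proof}

Neither condition in \eqref{eq:rate} can be dropped. For $K_n$ with $p_n=c/n$, and for a union of $n$ stars of $n^2$ edges each with $p_n=c/n$, the sample has no edge with probability bounded away from zero, however large the constant $c$ is. In the second example only the degree condition fails. The first condition is needed simply for the sample to contain an edge with high probability in the first example.

\section{Conclusion}\label{sect:conc}

We have shown that generalized graphons describe the subsequential limits of all graph sequences at the scale $\sqrt{|E|}$, once the stretch is allowed to depend on the vertex. The compactness, counting and uniqueness theorems of dense graph limits hold in this setting, with regularizable graphs as the test graphs. Graph frequencies, filters and ReLU networks are stable under the resulting convergence. The passage from counts to distance uses compactness, so the constants in Corollary~\ref{cor:finite} are not explicit. For the frequencies alone, small weighted proxies are available from row-norm sampling \cite{MWW}. Obtaining comparable explicit bounds for the locally stretched cut distance remains open.

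\end{document}
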